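# Policy Iteration with Tree Search: Exponential Time until Quadratic Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Howard's policy iteration can take exponentially many iterations even on deterministic Markov decision processes (MDPs). This work asks how much lookahead in the improvement step removes that behavior. For deterministic MDPs with $n$ states, we show that the answer is $\Theta(n^2)$. At every depth $m\ge n^2-1$, two iterations suffice, whatever the rewards and the discount factor. At every depth $1\le m\le n^2/9$, the worst-case number of iterations is $2^{\Theta(n)}$. The lower bound uses at most three actions per state and holds for all tie-breaking rules. It rests on procrastination: the search keeps finding a large improvement and keeps scheduling it for the second step, which is never executed. The same construction shows that predicting the iterates is PSPACE-complete.

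## 1 Introduction

Policy iteration (PI) [1] is the template for much of reinforcement learning. An agent evaluates its policy and then acts greedily with respect to the result. Many successful systems strengthen the greedy step with a tree search [2], planning several moves ahead and keeping the first move of the best plan.

The worst-case behavior of ordinary PI is now well understood. It is strongly polynomial for a fixed discount factor [3] and can be exponential otherwise [4, 5]. Deterministic MDPs were long a possible exception, since the simplex method is strongly polynomial on them [6]. Zhong and Ye [7] recently showed that Howard's rule is exponential there too. A subsequent paper [8] recovers a strongly polynomial bound by rejecting switches that would create certain cycles.

Much less is known about PI with lookahead. With $n$ states, $A$ actions per state and depth $m$, Efroni et al. [9] bound the number of iterations by
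$$n(A-1)\left\lceil \frac{\log(1/(1-\gamma))}{(m+1)\log(1/\gamma)}\right\rceil .$$
A corresponding contraction rate is known for policy mirror descent [10]. These guarantees degenerate as the discount factor $\gamma$ tends to one. In the other direction, one can try to hide a hard instance from the search by subdividing its edges. This multiplies the number of states by about $m$, so it gives nothing once $m\ge n$. To our knowledge, it has remained open which depths make PI strongly polynomial on deterministic MDPs. A natural guess is $m\approx n$, where the search sees every simple path and every cycle.

Our work is related to the analysis of policy gradient with tree search by Koren et al. [11]. They show that if the search recommends the current action throughout the set of states that the policy visits, then it has found no better plan from those states. Their proof restricts a Bellman inequality to this closed set and unrolls it using the discount. Our upper bound also involves a closed set, one on which a deep search must recommend optimal actions. For the lower bound, we exploit how little the discount enforces in their argument. Postponing an improvement by one step loses only a $1-\gamma$ fraction of it, so a tiny amount of progress elsewhere can pay for the delay.

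The guess $m\approx n$ turns out to be wrong. Our main result is that PI remains exponential up to a depth of order $n^2$, and it finishes in two iterations at depth $n^2-1$. The two-iteration bound is the easier half. It adapts to discounting a cycle-exchange argument of Hartmann and Arguelles [12] and Madani [13], who studied long walks and average-reward value iteration. Embedding a binary counter in a policy is a standard lower-bound strategy [4, 14]. The new part is a mechanism that makes the lookahead drive the counter using only $O(n+\sqrt m)$ states.

## 2 Preliminaries

A deterministic MDP is a finite directed multigraph on $n$ states, with a reward $r(e)$ on each edge and a discount factor $\gamma\in(0,1)$. The actions at a state are its outgoing edges, and every state has at least one. We write $e^+$ for the state that $e$ leads to. A policy $\pi$ selects an edge $\pi(s)$ at each state $s$. The Bellman operators are
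$$(T^\pi v)(s)=r(\pi(s))+\gamma v(\pi(s)^+),\qquad (Tv)(s)=\max_{e\text{ leaving }s}\big[r(e)+\gamma v(e^+)\big].$$
Both are monotone contractions, with fixed points $v^\pi$ and $v^*$. A policy is optimal if $v^\pi=v^*$.

A policy is *unichain* if its edges contain exactly one cycle. Its *gain* $g$ is the mean reward on that cycle. Its *bias* $\phi$ solves
$$\phi(s)=r(\pi(s))-g+\phi(\pi(s)^+)$$
and is normalized to vanish at one state of the cycle. If $|r|\le R$, then $|g|\le R$ and $|\phi|\le 2nR$.

## 3 Method

For a walk $W=(e_0,\dots,e_m)$ of $m+1$ edges and a vector $v$, define the score
$$S_v(W)=\sum_{i=0}^m\gamma^i r(e_i)+\gamma^{m+1}v(e_m^+).$$
A policy $\pi'$ is *$m$-greedy for $\pi$* if, at each state $s$, the edge $\pi'(s)$ begins a walk that maximizes $S_{v^\pi}$ among walks from $s$. Equivalently,
$$T^{\pi'}T^m v^\pi=T^{m+1}v^\pi .$$

> **Algorithm 1 ($\mathrm{PI}_m$).** Given a depth $m$ and a policy $\pi_0$, repeat for $k=0,1,\dots$: compute $v^{\pi_k}$, and let $\pi_{k+1}$ be any policy that is $m$-greedy for $\pi_k$.

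This is the algorithm of [9], with depth counted as in [11], so that $m=0$ is Howard's rule. Dynamic programming performs an iteration in time linear in $m+1$ and in the number of edges.

Let $I(n,m)$ be the largest possible index of the first optimal iterate. The maximum is over all deterministic MDPs with $n$ states, all discount factors, all initial policies and all ways of breaking ties.

The following example shows the behavior behind our lower bound.

**Example 1 (Procrastination MDP).** A state $s$ has two self-loops, with rewards $0$ and $1$. It also has a detour $s\to u\to u'\to s$ with rewards $10,0,0$. Let $\gamma>0.9$ and start with the loop of reward $0$, so that all values are zero.

Howard's rule takes the detour at once, which is optimal. At depth $m=1$, starting the detour now scores $10$. Taking the better loop first and then starting the detour scores $1+10\gamma$, which is larger. So $\mathrm{PI}_1$ selects the loop, although its own plan contains the detour.

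At the next iteration no better loop is left, and the detour is taken. The delay could continue only if a slightly better cycle were available at every iteration.

The unexecuted part of a plan still affects the decision, because it determines where the value function is read. The next definition isolates this effect.

**Reader systems.** A *reader system* is a graph with rewards and a nonempty set of states called *readers*. Each reader $a$ has a *target* state $\tau(a)$ and an *offset* $o(a)\in\mathbb R$. We require that if a state is a reader or has more than one outgoing edge, then all its outgoing edges lead to readers.

For a unichain policy $\pi$ with gain $g$ and bias $\phi$, put
$$y(a)=o(a)+\phi(\tau(a)),\qquad q(e)=r(e)+y(e^+),$$
where $q$ is defined on edges that lead to readers. For $\theta>0$, write $\pi\to_\theta\pi'$ if

- **(R1)** $q(\pi'(s))\ge q(e)+\theta$ for every state $s$ and every edge $e\ne\pi'(s)$ leaving $s$;
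- **(R2)** $q(\pi'(a))-g\ge y(a)+\theta$ for every reader $a$.

Condition (R1) says that decisions are made by comparing the biases of remote states. Condition (R2) says that every reader gains a little by postponing its own read for one step.

**Example 2 (Counter).** Fix $d\ge1$ and let $\theta=1/(3d)$. Below, $\beta\in\{0,1\}$, and both $s_d$ and $p_0$ are other names for $s_0$.

| Part | Edges | Rewards | Range |
|---|---|---|---|
| Ring | $s_{i+1}\to a_i^\beta\to s_i$ | $0$, then $\beta2^i$ | $0\le i<d$ |
| Carries | $c_i\to b_i^\beta\to s_i$ | $0$, then $1-\beta2^i$ | $0\le i\le d$ |
| Delays | $c_i''\to c_i'\to c_i$ | $0$, then $0$ | $0\le i<d$ |
| Reference path | $p_j\to p_{j-1}$ | $0$ | $1\le j\le 2d+2$ |

The readers are as follows.

| Reader | Target | Offset |
|---|---|---|
| $s_i$, $0\le i<d$ | $c_i'$ | $-3i\theta$ |
| $a_i^0$ | $c_i''$ | $-(3i+1)\theta$ |
| $a_i^1$ | $c_{i+1}$ | $-(3i+2)\theta$ |
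| $b_i^0$ | $p_{2i+2}$ | $-2^d$ |
| $b_i^1$ | $c_i$ | $-2^d-2^i+3/2$ |

There are $10d+5$ states, of which $5d+2$ are readers. For $0\le z<2^d$, define the policy $\pi^z$ as follows. At $s_{i+1}$ it moves to $a_i^\beta$, where $\beta$ is bit $i$ of $z$. At $c_i$ it moves to $b_i^1$ if $2^i$ divides $z+1$, and to $b_i^0$ otherwise. The only cycle of $\pi^z$ goes around the ring and has total reward $z$.

## 4 Iteration Complexity of $\mathrm{PI}_m$

We first prove the upper bounds. We then show that $\mathrm{PI}_m$ can simulate any reader system, which gives the lower bound. All proofs are in Appendix A.

**Quadratic lookahead finishes in two iterations.** We begin with a known monotonicity property [9]. Its last assertion is the all-states form of the stationarity condition in [11].

**Lemma 1 (Improvement).** *If $\pi'$ is $m$-greedy for $\pi$, then $v^{\pi'}\ge T^{m+1}v^\pi\ge Tv^\pi\ge v^\pi$. If in addition $v^{\pi'}\le v^\pi$, then $\pi$ is optimal.*

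For an edge $e$ leaving $s$, let $\Delta(e)=v^*(s)-r(e)-\gamma v^*(e^+)\ge0$. Call $e$ *tight* if $\Delta(e)=0$. Let $\sigma$ be the union of the sink strongly connected components of the graph of tight edges. No tight edge leaves $\sigma$. The next result says that a deep search solves this closed set, however poor the current policy is.

**Lemma 2 (A closed set is solved at once).** *Let $m\ge n^2-1$, and let $\pi'$ be $m$-greedy for an arbitrary policy. Then $v^{\pi'}=v^*$ on $\sigma$.*

One more iteration carries these values to all other states.

**Theorem 1 (Deep lookahead).** *If $m\ge n^2-1$, then $I(n,m)\le2$.*

At every depth there is also a bound that does not involve the number of actions. Its proof follows the counting of cells in a tropical hyperplane arrangement [15].

**Proposition 1 (Any depth).** *For all $m\ge0$, we have $I(n,m)\le\binom{2n-1}{n}<4^n$.*

**Shallower lookahead can procrastinate for exponentially long.** The system in Example 2 runs through all of its $2^d$ ring cycles in increasing order of reward.

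**Lemma 3 (The counter counts).** *In Example 2, $\pi^z\to_\theta\pi^{z+1}$ for all $0\le z\le 2^d-2$.*

To implement a read, we give each reader a very profitable walk of exactly $m$ edges. The walk ends at a state whose bias reveals the bias of the target. Private walks would cost $m$ states per reader. Instead, all readers share one cycle and are told apart by their phases on it.

The difficulty is that the policy must never adopt this profitable cycle. We therefore add a second cycle of slightly different length. Enough states on each cycle plan to move to the other one, and they execute only the first step of that move.

**Lemma 4 (Simulation).** *Consider a reader system with $N$ states and $K$ readers, whose rewards and offsets are bounded in absolute value by an integer $R_0\ge1$. Let $m\ge1$ and $0<\theta\le1$. One can add states and edges, and shift the original rewards by a common constant, to obtain a deterministic MDP with at most*
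$$N+15K+30+\sqrt{8m}$$
*states and the following property.*

*Let $1-\gamma\le\theta/(R_0\,p(N,m))$, where $p$ is a fixed polynomial. Let $\bar\pi_0\to_\theta\cdots\to_\theta\bar\pi_k$ be unichain policies of the system. Then $\bar\pi_0$ has an explicit extension $\pi_0$ from which every run of $\mathrm{PI}_m$ satisfies $\pi_j=\bar\pi_j$ on the original states, for all $j\le k$.*

*Each reader gains one edge, the other original states gain none, and each new state has at most three edges. All rewards are bounded in absolute value by $R_0\,p(N,m)$.*

Combining Lemmas 3 and 4 gives our main result.

**Theorem 2 (Exponential lower bound).** *Let $m\ge1$, and suppose that*
$$d:=\Big\lfloor\frac{n-\sqrt{8m}}{85}\Big\rfloor-1\ \ge\ 1 .$$
*There is a deterministic MDP with $n$ states, at most three actions per state and integer rewards of $O(n)$ bits, together with an initial policy, on which $\mathrm{PI}_m$ needs at least $2^d-1$ iterations. This holds for every tie-breaking rule and every $\gamma\in[1-2^{-\kappa n},1)$, where $\kappa$ is an absolute constant.*

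The bound of [9] shows that a discount factor exponentially close to one is unavoidable in an exponential lower bound of this kind.

**Corollary 1 (The threshold is quadratic).** *Uniformly over $1\le m\le n^2/9$, we have $I(n,m)=2^{\Theta(n)}$. For $m\ge n^2-1$, we have $I(n,m)\le2$.*

Reader systems can also evaluate Boolean circuits. This yields an analogue, on deterministic MDPs, of the hardness results of Fearnley and Savani [16] for Dantzig's rule on stochastic MDPs.

**Corollary 2 (Prediction is hard).** *Fix any $m\ge1$, or let $m=\lfloor n^2/9\rfloor$, and break ties by edge index. The following problem is PSPACE-complete: given a deterministic MDP with rational data, a policy $\pi_0$, an edge $e$ and an integer $k$ in binary, decide whether $\pi_k$ uses $e$.*

These results determine the threshold up to a constant factor. They leave two questions open.

- Theorem 2 is exponential for $m\le(1/8-\varepsilon)n^2$, while Theorem 1 starts at $m=n^2-1$. Where in this window does the transition occur?
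- Our instances have exponentially large rewards. Is the threshold still quadratic when the rewards are bounded by a polynomial in $n$?

## 5 Conclusion

On deterministic MDPs, the lookahead depth that makes policy iteration strongly polynomial is of order $n^2$. Up to a constant fraction of that depth, lookahead can change only the constant in the exponent of the worst-case iteration count. Seeing every cycle is not enough, because the algorithm keeps only the first action of each plan. Once the plan is long enough for its cycles to be exchanged, discounting forces the best cycles to its front, and two iterations suffice.

## A Proofs

### A.1 Proof of Lemma 1

Since $Tv^\pi\ge T^\pi v^\pi=v^\pi$, the sequence $T^jv^\pi$ is nondecreasing in $j$. For $u=T^mv^\pi$ we therefore have $T^{\pi'}u=Tu\ge u$. Iterating $T^{\pi'}$ gives $v^{\pi'}\ge Tu$, which proves the chain of inequalities. If $v^{\pi'}\le v^\pi$, the chain forces $Tv^\pi=v^\pi$. ∎

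### A.2 Proof of Lemma 2

Let $\pi'$ be $m$-greedy for $\pi$, and write $v=v^\pi$. For a walk $W$ from $s$, telescoping gives
$$S_v(W)=v^*(s)-\sum_{i=0}^m\gamma^i\Delta(e_i)-\gamma^{m+1}(v^*-v)(e_m^+).\tag{1}$$

Fix $s\in\sigma$. Every state has a tight edge, so $s$ lies on a tight cycle of some length $\ell\le n$. Let $W$ be a maximizing walk that begins with $e_0=\pi'(s)$, and let $u_0,\dots,u_{m+1}$ be its states. Suppose that $\Delta(e_0)>0$.

Since $m+2>n\ell$, two of the pairs $(u_i,\ i\bmod \ell)$ coincide, say at indices $i<j$. Delete the closed subwalk $e_i,\dots,e_{j-1}$, and prepend $(j-i)/\ell$ turns of the tight cycle. The new walk has the same start, length and endpoint. The edges before $e_i$ occur $j-i$ steps later, and the edges from $e_j$ onward keep their positions.

All the $\Delta(e)$ are nonnegative, and $e_0$ has been either deleted or delayed. Hence the sum in (1) strictly decreases, contradicting the maximality of $W$.

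Thus $\pi'$ uses only tight edges on $\sigma$, so $\sigma$ is closed under $\pi'$. Restricted to $\sigma$, the vector $v^*$ solves the Bellman equation of $\pi'$. That equation has a unique solution, so $v^{\pi'}=v^*$ on $\sigma$. ∎

### A.3 Proof of Theorem 1

By Lemma 2, $v^{\pi_1}=v^*$ on $\sigma$. From any state, a tight path of at most $n-1$ edges reaches $\sigma$. Extend it by tight edges to length $m+1$. It still ends in $\sigma$, so (1) gives $T^{m+1}v^{\pi_1}\ge v^*$. Lemma 1 now gives $v^{\pi_2}\ge v^*$. ∎

### A.4 Proof of Proposition 1

Write $v_k=v^{\pi_k}$. For each state $s$, choose a walk $W_k(s)$ that maximizes $S_{v_k}$ and begins with $\pi_{k+1}(s)$. Let $\nu_k$ be the multiset of the endpoints of these $n$ walks.

Suppose that $\nu_k=\nu_l$ with $k<l$. Then
$$\sum_s\big[S_v(W_k(s))-S_v(W_l(s))\big]$$
does not depend on $v$. At $v=v_k$ every term is nonnegative, and at $v=v_l$ every term is nonpositive. So every term vanishes at $v=v_l$, which means that $\pi_{k+1}$ is $m$-greedy for $\pi_l$. Since $v_{k+1}\le v_l$, Lemma 1 shows that $\pi_l$ is optimal.

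The non-optimal iterates therefore have distinct multisets. There are $\binom{2n-1}{n}$ multisets of size $n$ on $n$ states. ∎

### A.5 Proof of Lemma 3

The gain of $\pi^z$ is $g=z/(2d)$. Normalize $\phi(s_0)=0$, and write $Z_i=(z+1)\bmod 2^i$. Following the policy to $s_0$ gives, for $0\le i\le d$,
$$\phi(s_i)=(z\bmod 2^i)-2ig,\qquad \phi(c_i)=Z_i-(2i+2)g,\qquad \phi(p_j)=-jg.$$
Therefore
$$\begin{aligned}
y(s_i)&=Z_i-3i\theta-(2i+3)g,\\
y(a_i^0)&=Z_i-(3i+1)\theta-(2i+4)g,\\
y(a_i^1)&=Z_{i+1}-(3i+2)\theta-(2i+4)g,\\
y(b_i^0)&=-2^d-(2i+2)g,\\
y(b_i^1)&=y(b_i^0)+Z_i-2^i+3/2 .
\end{aligned}$$
The first formula also holds for $i=d$. Its right side is then $(z+1)-1-z-3g=-3g$, which equals $y(s_0)$.

**Condition (R1).** At $s_{i+1}$, the two values of $q$ differ by
$$y(a_i^1)-y(a_i^0)=Z_{i+1}-Z_i-\theta.$$
This equals $2^i-\theta\ge\theta$ if bit $i$ of $z+1$ is one, and $-\theta$ otherwise.

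At $c_i$, they differ by $y(b_i^1)-y(b_i^0)=Z_i-2^i+3/2$. This equals $1/2$ if $2^i$ divides $z+2$, and is at most $-1/2$ otherwise. In both cases the edge of $\pi^{z+1}$ wins by at least $\theta$.

**Condition (R2).** At $s_{i+1}$, the edge to $a_i^1$ already gives $y(a_i^1)-g-y(s_{i+1})=\theta$, and the winning edge gives at least as much. Each remaining reader has one edge, and
$$\begin{aligned}
y(s_i)-g-y(a_i^0)&=\theta,\\
2^i+y(s_i)-g-y(a_i^1)&=2^i-(Z_{i+1}-Z_i)+2\theta\ \ge\ 2\theta,\\
1-\beta2^i+y(s_i)-g-y(b_i^\beta)&\ge 2^d-2g-3/2\ \ge\ 1/2 .
\end{aligned}$$
The last line uses $3i\theta\le1$ and $2g\le z\le 2^d-2$. ∎

### A.6 Proof of Lemma 4

Throughout, $n$ is the number of states of the MDP being constructed.

**Step 1: Removing the discount.** Let $\pi$ be a unichain policy in an MDP with $|r|\le R$. Let $G$ be its gain and $\Phi$ its bias, with $\Phi(s_*)=0$ for a state $s_*$ on the cycle. Define the *undiscounted score* of a walk of $m+1$ edges as $\sum_i r(e_i)+\Phi(e_m^+)$.

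Put $\epsilon=1-\gamma$ and $G_\gamma=\epsilon v^\pi(s_*)$, so that $|G_\gamma|\le R$. If the policy goes from $s$ to $s_*$ in $j\le n$ steps with rewards $r_t$, then
$$v^\pi(s)-v^\pi(s_*)=\sum_{t<j}\gamma^t(r_t-G_\gamma).$$
Apply this to one turn of the cycle. Since $1-\gamma^t\le n\epsilon$, we get $|G-G_\gamma|\le2nR\epsilon$. Applying it to an arbitrary state then gives
$$|v^\pi(s)-v^\pi(s_*)-\Phi(s)|\le4n^2R\epsilon .$$
Consequently $S_{v^\pi}(W)-\gamma^{m+1}v^\pi(s_*)$ is within $(m+1+2n)^2R\epsilon$ of the undiscounted score of $W$.

Call an edge $e$ *beaten* if some walk from the same state has undiscounted score at least $\theta$ above that of every walk beginning with $e$. If
$$2(m+1+2n)^2R\,\epsilon<\theta,\tag{2}$$
then no $m$-greedy policy for $\pi$ uses a beaten edge.

**Step 2: The graph.** Fix a reader $a_0$. Add two readers $w_B$ and $w_C$. Each has a single edge of reward $0$ to $a_0$, target $\tau(a_0)$, and offset $o(a_0)-R_0-1$. Since $|g|\le R_0$, both always satisfy (R2). Call the enlarged system the *core*.

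Assume first that $m\ge2$. Let $L$ be the least odd integer with $L\ge\max\{3K+4,\sqrt{2m}\}$. Add the following parts.

- **Cycles.** A directed cycle $B$ has positions $0,\dots,L-1$. A directed cycle $C$ has positions $0,\dots,L+1$.
- **Ports.** Each reader is assigned a cycle state, called its port. The port of $w_B$ is position $0$ of $B$. The ports of the other $K+1$ readers are positions $0,3,\dots,3K$ of $C$. Distinct ports on $C$ are at least three steps apart in both directions.
- **Buffers.** Each reader $a$ has a private path from its port through new states $h_a^1,\dots,h_a^9$ to $\tau(a)$. The first edge of this path is the *exit* of $a$.
- **Entries.** Each reader has an *entry* edge to the cycle state that lies $m-2$ steps before its port.
- **Jumps.** Every state of $C$ has a *jump* edge to $w_B$. Every even position of $B$ has a jump edge to $w_C$. In particular, every port has a jump.

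The *reading walk* of $a$ consists of its entry, then $m-2$ cycle edges, then its exit. It has $m$ edges and ends at $h_a^1$.

For $m=1$, omit the cycles, exits and jumps, and let the entry of $a$ lead directly to $h_a^1$. This single edge is then the reading walk, and everything said below about cycles is vacuous.

For $m\ge2$, the number of states is $N+2+9(K+2)+2L+2$, and $L\le3K+4+\sqrt{2m}$. This gives the stated size bound, which also holds for $m=1$. The bounds on the numbers of edges are immediate.

**Step 3: The rewards.** Each edge has a *toll* $t(e)$ and a *fine reward* $\rho(e)$. Its reward in the MDP is $\rho(e)-U\,t(e)$.

| Edge | Toll | Fine reward |
|---|---|---|
| Core edge | 1 | its reward in the system |
| Edge of $B$ | 0 | $1$ |
| Edge of $C$ | 0 | $0$ |
| Exit of $a$ | 0 | $\Lambda$ if $a=w_C$, otherwise $0$ |
| $h_a^j\to h_a^{j+1}$ | 0 | $0$ |
| $h_a^9\to\tau(a)$ | 2 | $0$ |
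| Entry of $a$ | 0 | chosen so that the reading walk has total fine reward $o(a)$ |
| Jump from $C$ | 1 | $-P$ |
| Jump from position $u$ of $B$ | 1 | $-P-mu$ |

The constants are chosen in this order:
$$\Lambda=m(L+1)+4nR_0+1,\qquad P=(2m+4n+2)R_1,\qquad U=2(m+1+2n)R_2+1.$$
Here $R_1$ is the least positive integer bounding $|\rho|$ on all edges other than jumps, and $R_2$ is the least positive integer bounding $|\rho|$ on all edges. Every reward is at most $R_0$ times a fixed polynomial in $N$ and $m$ in absolute value. So (2) holds for a suitable polynomial $p$.

**Step 4: The invariant.** Call a policy *admissible* if

1. on the core it uses only core edges, and they form a unichain policy;
2. it uses no exit;
3. among any six consecutive states of $B$ or of $C$, at least one takes its jump.

An admissible policy is unichain, because every state leads to the core. We extend $\bar\pi_0$ to an admissible policy $\pi_0$ by taking every available jump and the core edges of $w_B$ and $w_C$.

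Let $\pi$ be admissible, let $\bar\pi$ be its restriction to the core, and suppose that $\bar\pi\to_\theta\bar\pi'$ with $\bar\pi'$ unichain. We show that every $m$-greedy policy for $\pi$ is admissible and restricts to $\bar\pi'$. The lemma then follows by induction.

Let $g$ and $\phi$ be the gain and bias of $\pi$ for the fine rewards. On the core they are the gain and bias of $\bar\pi$. For the full rewards, the gain is $g-U$ and the bias is $\phi-Ux$. Here $x(s)$ is the sum of $t(e)-1$ along the policy's path from $s$ to the core.

We have $x=0$ on the core and $x\ge-5$ on the cycles. On the buffers,
$$x(h_a^j)=j-8,\qquad \phi(h_a^j)=\phi(\tau(a))-(10-j)g .$$
For a walk of $m+1$ edges, define
$$\text{excess}=\sum_i t(e_i)+x(e_m^+)+7,\qquad \text{fine score}=\sum_i\rho(e_i)+\phi(e_m^+).$$
The undiscounted score equals $\text{fine score}-U\cdot\text{excess}+7U$. The excess is a nonnegative integer, and fine scores are at most $(m+1+2n)R_2$ in absolute value. By the choice of $U$, a walk of smaller excess always scores at least $1$ more.

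A walk of excess at most one has one of two forms:

- **(a)** it pays no toll and ends at some $h_a^1$ or $h_a^2$;
- **(b)** it pays total toll one, on a core edge or a jump, and ends at some $h_a^1$.

**Step 5: Decisions on the core.** Consider a core state that has more than one edge in the MDP. All its core edges lead to readers.

For each such core edge $e$, exactly one walk that begins with $e$ has excess at most one. It is $e$ followed by the reading walk of $e^+$. Its excess is one and its fine score is $q(e)-9g$. By (R1), every core edge other than that of $\bar\pi'$ is beaten.

If the state is a reader $a$, we must also rule out its entry. Consider a walk of excess at most one that begins with the entry.

In form (a), the walk cannot end at a first buffer state, since the position just after the port of $a$ is not a port. So it is the reading walk of $a$ followed by $h_a^1\to h_a^2$. Its excess is one and its fine score is $y(a)-8g$. By (R2), this is at most $q(\bar\pi'(a))-9g-\theta$.

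In form (b), the walk contains a jump, because the only other way back to the core costs toll two. Its excess is one and its fine score is at most $-P+(m+2n)R_1$. The walk through $\bar\pi'(a)$ has fine score at least $-(m+1+2n)R_1$, which is larger by at least $1$.

Hence the entry is beaten, and every $m$-greedy policy agrees with $\bar\pi'$ on the core.

**Step 6: Decisions on the cycles.** At a state with a jump, the jump followed by a reading walk has excess one. A walk that begins with an exit has $m+1\ge3$ edges. It either ends at some $h_a^j$ with $j\ge3$ or pays toll two, so its excess is at least two. Since every port has a jump, all exits are beaten.

Call a cycle position $u$ *aligned* if $u+m$ or $u+m-1$ is a port of that cycle, with positions taken modulo its length. Only aligned positions have walks of form (a).

Any three consecutive positions of $C$ include one that is not aligned, because its ports are at least three apart. On $B$ only two positions are aligned, while any six consecutive positions include at least three even ones. It therefore suffices to show that the cycle edge is beaten at every non-aligned position $u$ that has a jump.

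From such a position, every walk of excess at most one has excess exactly one and the following shape. It advances $j$ steps for some $0\le j\le m-2$, jumps, takes the entry to the other cycle, advances $m-2-j$ steps, and exits. We show that $j=0$ has a fine score larger by at least $1$ than any $j\ge1$.

**Case 1: $u$ lies on $C$.** All jumps from $C$ have the same fine reward, and $B$ has a single exit. A delay of $j$ replaces $j$ edges of $B$ by edges of $C$. This lowers the fine score by $j$.

**Case 2: $u$ lies on $B$, and the delayed walk does not use the exit of $w_C$.** Compared with $j=0$, it gains at most $m$ on edges of $B$, at most $mL$ on the jump, and at most $4nR_0$ in terminal bias. It loses $\Lambda$. The net loss is at least $1$.

**Case 3: $u$ lies on $B$, and the delayed walk uses the exit of $w_C$.** Then $j=k(L+2)$ for some $k\ge1$. Since $j<m\le L^2/2$, we have $2k<L$. The jump is made from position $(u+2k)\bmod L$.

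If $u+2k\ge L$, this position is $u+2k-L$. It is odd and has no jump, so this cannot occur. The jump is therefore made from position $u+2k$. Compared with $j=0$, the fine score changes by $j-2km\le-1$.

The cycle edge at $u$ is thus beaten in every case. So every $m$-greedy policy is admissible. ∎

### A.7 Proof of Theorem 2 and Corollary 1

Apply Lemma 4 to Example 2, with $N=10d+5$, $K=5d+2$ and $R_0=2^{d+1}$. The resulting MDP has at most $85d+65+\sqrt{8m}\le n$ states. To obtain exactly $n$ states, first add to the system the required number of non-readers, each with one zero-reward edge to $s_0$.

Every state has at most three edges. Multiplying all rewards by $6d$ makes them integers and does not affect the algorithm. Since $m\le n^2$, they have $O(n)$ bits. For the same reason, the condition on the discount holds whenever $1-\gamma\le2^{-\kappa n}$, for a suitable absolute constant $\kappa$.

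By Lemmas 3 and 4, in every run the iterate $\pi_z$ agrees with $\pi^z$ on the counter for all $z<2^d$. In particular, for $z\le2^d-2$, the policy $\pi_z$ is not $m$-greedy for itself. An optimal policy is $m$-greedy for itself, because $T^mv^*=v^*$. So none of $\pi_0,\dots,\pi_{2^d-2}$ is optimal, which proves the theorem.

If $m\le n^2/9$, then $d\ge(1-\sqrt{8/9})\,n/85-2$. Together with Proposition 1 and Theorem 1, this gives Corollary 1. ∎

### A.8 Proof of Corollary 2

Membership in PSPACE follows by storing the current policy and an iteration counter.

For hardness we use circuit iteration, which is PSPACE-complete (see [16]). Its input is a Boolean circuit $F:\{0,1\}^w\to\{0,1\}^w$, a string $\xi$ and an index $i$. The task is to determine bit $i$ of the $2^w$-th iterate of $F$ at $\xi$.

Rewrite $F$ as a layered circuit of depth $D$ with two-input OR and NOR gates, using OR with a repeated input to copy a wire. Identify the output layer with the input layer, and update all gates synchronously. If this layer initially holds $\xi$, then after $jD$ updates it holds the $j$-th iterate of $F$ at $\xi$.

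Take Example 2 with the least $d\ge2$ such that $2^d>D2^w$. For each gate, add a state $u$ with zero-reward edges to three new readers. Each of these has a single edge to $s_0$, specified as follows.

| Reader | Target | Offset | Reward (OR) | Reward (NOR) |
|---|---|---|---|---|
| $u^0$ | $p_2$ | $-2^d+1/2$ | 0 | 1 |
| $u^1$ | first input gate | $-2^d$ | 1 | 0 |
| $u^2$ | second input gate | $-2^d+1/4$ | 1 | 0 |

The *value* of a gate under a policy is the reward on its selected branch. Thus $\phi(u)$ equals the value minus $2g$.

If the inputs have values $\beta_1$ and $\beta_2$, then at the three readers the quantity $y+2^d+2g$ equals $1/2$, $\beta_1$ and $\beta_2+1/4$. These numbers differ pairwise by at least $1/4\ge\theta$. The reader $u^0$ wins exactly when $\beta_1=\beta_2=0$. So (R1) holds for a policy that updates every gate correctly.

Since $y(s_0)=-3g$, condition (R2) holds at the new readers with margin at least $2^d-2g-5/4\ge3/4$. The counter is unaffected by the added states.

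By Lemma 4, $\mathrm{PI}_m$ performs one synchronous update per iteration for $2^d-1$ iterations. The requested bit is determined by whether $\pi_{D2^w}$ uses the edge $u\to u^0$ at the corresponding gate. For fixed $m$, the construction takes polynomial time. For $m=\lfloor n^2/9\rfloor$, choose $n=18(N+15K+30)$. Then $N+15K+30+\sqrt{8m}\le n$, and we pad the system to exactly $n$ states as in A.7. ∎
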